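# No Efficient Router for Two Semidefinite PDE Solvers Beats the Worst-Case Exponent of HINTS Unless P = NP

Claude

*Autonomous unpublished manuscript*

## Abstract

HINTS interleaves a classical PDE solver and a learned correction at a fixed cadence. Rayan, Patel and Tewari replace the cadence by a router that reacts to the current state. We ask how close any efficient router can come to the best schedule. We consider linear solvers whose error propagation matrices are symmetric with spectrum in $[0,1]$, and suppose that some schedule of $T$ steps reaches relative error $\epsilon/4$. With two solvers, HINTS at any fixed cadence reaches $\epsilon$ in $O(T\epsilon^{-2})$ steps. We prove that, for every $\delta>0$, no polynomial-time router can guarantee $T\epsilon^{-2+\delta}$ steps unless P = NP, even if it knows the true error. The hard instances are one-dimensional Poisson problems with weighted Jacobi and one specially constructed linear correction, at tolerances polynomially small in the grid size. They also defeat polynomial-size routers with unlimited offline training, unless NP ⊆ P/poly. For ensembles of any size, we give a polynomial-time router that uses the true error and needs $O(T\epsilon^{-2}\log^2(2/\epsilon))$ steps.

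---

Discretizing a linear PDE produces a large linear system, and different iterative solvers remove different parts of its error. Hybrid methods exploit this by switching between solvers. HINTS (Zhang et al., 2024) inserts a learned correction into a classical iteration at fixed intervals. Rayan, Patel and Tewari (2025) instead train a router to imitate the greedy rule, which picks the solver that leaves the smallest error. They report shorter times to solution.

Their theory compares the greedy schedule with the best one. When the solvers share an orthonormal eigenbasis, it implies that the greedy rule reaches a tolerance $\epsilon$ with only an $O(\log(1/\epsilon))$ factor more steps. For general solvers it requires postfix monotonicity, which they find to fail for the ensembles in their experiments. One might hope that a sharper analysis, lookahead or reinforcement learning would extend the logarithmic guarantee to all well-behaved solvers.

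We show that this hope fails unless P = NP, and we determine the exponent that replaces the logarithm. All results concern linear solvers that are symmetric with spectrum in $[0,1]$. The benchmark is the shortest schedule that reaches $\epsilon/4$.

- Our main result is that, with two solvers, no efficient router stays within a factor $\epsilon^{-2+\delta}$ of the benchmark unless P = NP. HINTS stays within $O(\epsilon^{-2})$, so its worst-case exponent is optimal.
- The hardness lies entirely in the forcing. The ensemble can be fixed in advance, and one of its two members is weighted Jacobi for the Poisson equation.
- The exponent remains 2 for larger ensembles. An efficient router achieves a factor $O(\epsilon^{-2}\log^2(2/\epsilon))$ for any number of solvers. If that number is unrestricted, a factor of order $\epsilon^{-2}$ is necessary at every fixed tolerance unless P = NP.

## 1 Background

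### 1.1 Hybrid Solvers

Let $\mathcal Lu=f$ be a discretized PDE with $N$ unknowns. Solver $j$ replaces an iterate $\tilde u$ by $\tilde u+C_j(f-\mathcal L\tilde u)$. This multiplies the error by
$$E_j=I-B_j,\qquad B_j=C_j\mathcal L .$$
A *schedule* is a sequence $S=(S_1,\dots,S_t)$ of solvers, and $E_S=E_{S_t}\cdots E_{S_1}$. We write $e$ for the initial error. The *relative error* of $S$ is $\|E_Se\|/\|e\|$.

With two solvers, $E_0$ is the classical one and $E_1$ is the correction. HINTS with cadence $\tau\ge2$ repeats the cycle $E_1E_0^{\tau-1}$.

We call a solver *semidefinite* if $E_j$ is symmetric and $0\preceq E_j\preceq I$. Jacobi with weight $1/2$ for the Poisson equation is an example. In the energy inner product, so are symmetric Gauss–Seidel and Galerkin coarse corrections. Our upper bounds hold in any inner product that makes all the solvers semidefinite. Our lower bounds use the Euclidean one.

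### 1.2 Greedy Routing

Let $h(S)=\|E_Se\|^2$, and let $O$ be an optimal schedule of $T$ steps. For nonexpansive solvers with a common orthonormal eigenbasis, the analysis of Rayan et al. gives
$$h(S^{t+1})-h(O)\le(1-1/T)\,\big(h(S^t)-h(O)\big)$$
for the successive greedy schedules $S^t$. If $O$ reaches relative error $\epsilon/4$, the greedy rule therefore reaches $\epsilon$ within $\lceil T\ln(2/\epsilon^2)\rceil$ steps. The argument uses *postfix monotonicity*, which says that running extra steps before a schedule never increases its final error.

## 2 General Framework for Time-to-Solution

An instance consists of rational semidefinite solvers, a rational initial error $e$, a horizon $T$ and a tolerance $\epsilon\in(0,1)$. It is *feasible* if some schedule of at most $T$ steps has relative error at most $\epsilon/4$.

A router has *overhead* $\beta(\epsilon)$ if, on every feasible instance, it outputs a schedule of at most $\beta(\epsilon)T$ steps with relative error at most $\epsilon$. It is *efficient* if its running time is polynomial in the input length, $T$ and $1/\epsilon$.

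The router is given $e$, as is the oracle greedy rule of Rayan et al. It can therefore simulate any polynomial-time feedback rule, including one with lookahead.

Both of our upper bounds use the following estimate. It says that a short schedule cannot move the error far in a direction on which every solver acts weakly.

**Lemma 2.1.** *For semidefinite solvers, every schedule $O$ of at most $T$ steps and every vector $y$ satisfy*
$$|\langle y,\,e-E_Oe\rangle|\le\|e\|\sqrt{T\max_j\langle y,B_jy\rangle}.$$

**Theorem 2.2.** *For two semidefinite solvers, every $\tau\ge 2$ and $n\ge1$, and every schedule $O$ of at most $T$ steps,*
$$\|(E_1E_0^{\tau-1})^ne\|\le\|E_Oe\|+\sqrt{T/n}\,\|e\|.$$
*Hence HINTS has overhead at most $\tau\lceil2\epsilon^{-2}\rceil$.*

The proofs appear in Appendix A. This baseline requires no training and never inspects the state. We next show that neither would improve its exponent.

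## 3 Lower Bound for Two Solvers

A router can leave a small part of the error in a mode that both solvers barely damp. This already happens to the greedy rule with two unknowns.

**Proposition 3.1.** *Let $0<\epsilon<1/16$, $e=(1,0)$, $E_0=\operatorname{diag}(\sqrt\epsilon/2,1)$ and $E_1=vv^\top$, where $v=(2\epsilon,\sqrt{1-4\epsilon^2})$. Two steps of $E_0$ reach relative error $\epsilon/4$. The greedy rule needs more than $1/(8\epsilon^2)$ steps to reach $\epsilon$.*

Lookahead avoids this particular trap. Our main theorem builds one whose avoidance is NP-hard.

We reduce from positive 1-in-3 SAT. A *formula* is a family of three-element subsets of $m$ variables, called clauses. It is *satisfiable* if some $0/1$ assignment gives every clause the sum 1. Deciding this is NP-complete (Schaefer, 1978; Garey and Johnson, 1979, problem LO4).

The PDE is $-u''=f$ with zero Dirichlet data and initial guess zero. Thus
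$$\mathcal L=(N+1)^2\operatorname{tridiag}(-1,2,-1),\qquad E_0=I-\tfrac14\operatorname{tridiag}(-1,2,-1),$$
where $E_0$ is Jacobi with weight $1/2$.

**Theorem 3.2.** *Fix $\delta\in(0,1)$. For every sufficiently large power of two $m$, one can compute in polynomial time a grid size $N$, a horizon $T$, a tolerance $\epsilon$ and a rational matrix $C_1$ with the following properties.*

1. *The numbers $N$, $T$ and $1/\epsilon$ are fixed powers of $m$. Both $E_0$ and $E_1=I-C_1\mathcal L$ are symmetric with spectrum in $(0,1)$.*
2. *Each formula on $m$ variables can be mapped in polynomial time to a rational forcing $f$ such that:*
   - *if the formula is satisfiable, some schedule of $T$ steps has relative error at most $\epsilon/4$;*
   - *otherwise, every schedule of at most $T\epsilon^{-2+\delta}$ steps has relative error greater than $\epsilon$.*

**Corollary 3.3.** *Let $\delta>0$. Unless P = NP, no efficient router for two semidefinite solvers has overhead $O(\epsilon^{-2+\delta})$. Unless NP ⊆ P/poly, the same holds for routers given by polynomial-size circuits, designed separately for each ensemble, horizon and tolerance.*

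The second statement covers trained networks of polynomial size and precision, however they were trained. Both solvers in Theorem 3.2 are zero-preserving strict contractions, so they satisfy the contraction hypothesis of Rayan et al.

The construction has two parts. The first adds one slow coordinate that accumulates a running cost. For matrices $F_0,F_1$, vectors $g,x_0$ and a binary word $b_1b_2\cdots$, write
$$x_t=F_{b_t}x_{t-1},\qquad J_t=\sum_{s=0}^{t-1}\langle g,x_s\rangle .$$

**Lemma 3.4.** *Let $F_0,F_1$ be symmetric with spectrum in $[\gamma,1-\gamma]$, where $\gamma>0$. Let $\|g\|\le\Gamma$ and $0<\sigma\le\gamma/\Gamma$, and set*
$$\mu=\frac{\sigma^2\Gamma^2}{\gamma},\qquad A_b=\begin{pmatrix}F_b&\sigma g\\ \sigma g^\top&1-\mu\end{pmatrix}.$$
*Then $0\preceq A_b\preceq I$. If $\langle g,x_s\rangle\ge0$ for all $s$, then for $t\le1/(4\mu)$,*
$$\tfrac15\max\{\|x_t\|,\sigma J_t\}\le\|A_{b_t}\cdots A_{b_1}(x_0,0)\|\le\|x_t\|+3\sigma J_t .$$

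The slow coordinate gains error at a rate proportional to $\sigma$ and loses it at a rate proportional to $\sigma^2$. This is the source of the exponent 2. The second part makes it NP-hard to keep the cost small.

**Lemma 3.5.** *There is an absolute integer constant $c$ with the following property. Let $m$ be a sufficiently large power of two and $\gamma=m^{-16}/2$. One can compute in polynomial time:*

- *from $m$ alone, rational symmetric matrices $F_0,F_1$ of dimension at most $m^{12}$ with spectrum in $[\gamma,1-\gamma]$, and a rational vector $g$ with $\|g\|\le m^c$;*
- *from a formula on $m$ variables, a rational vector $x_0$ with $1\le\|x_0\|\le4$.*

*Along every word, $\langle g,x_t\rangle\ge0$ for all $t$. If the formula is satisfiable, some infinite word has $\sup_tJ_t=O(m^{-3})$. Otherwise, every word has $\max\{\|x_t\|,J_t\}\ge2^{-14}$ for all $t$.*

The difficulty is that the cost must be at least inverse-polynomial in $m$. An automaton encoded in two semidefinite matrices in the obvious way loses a constant fraction of its signal at each transition. After reading $m$ bits, its signal is exponentially small.

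We therefore let the schedule write its assignment into $m$ slowly decaying coordinates, using addresses of only $\log_2m$ bits. A quartic polynomial then tests the assignment. For an unsatisfiable formula, this polynomial is large for *every* real content of those coordinates, so the schedule need not be forced into any format. The proofs are in Appendix B.

## 4 Larger Ensembles

Duplicating a solver extends Corollary 3.3 to any fixed number $K\ge2$ of solvers. Cycling through all the solvers costs more as $K$ grows, but an efficient router can avoid this cost.

**Theorem 4.1.** *There is a deterministic efficient router with overhead $O(\epsilon^{-2}\log^2(2/\epsilon))$ for semidefinite ensembles of any size. The constant is independent of $K$ and $N$.*

The router first builds a list of useful solvers. It then works in stages. Each stage doubles the available part of the list and halves the target for the squared error. Within a stage the router is greedy, but for a potential that also measures how hard the remaining error is to remove.

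When $K$ may grow, the lower bound holds without sending $\epsilon$ to zero.

**Theorem 4.2.** *Fix $\epsilon\in(0,1)$ and $0<\beta<(\epsilon^{-2}-1)/2$. For ensembles of orthogonal projections of unrestricted size, it is NP-hard to distinguish the following cases, with $T$ given in unary:*

- *some schedule of $T$ steps has error zero;*
- *every schedule of at most $\beta T$ steps has relative error greater than $\epsilon$.*

For unrestricted ensembles, the best efficient overhead is thus determined up to a factor $O(\log^2(2/\epsilon))$, unless P = NP. Both proofs are in Appendix C.

## 5 Related Works

**Hybrid PDE Solvers:** The routing problem and its greedy analysis are due to Rayan et al. (2025). They give guarantees for one rule under structural assumptions. Theorem 3.2 limits all efficient rules, and Theorem 2.2 shows that its exponent is exact.

**Switched Linear Systems:** Blondel and Tsitsiklis (1997) proved that it is NP-hard to decide whether two matrices have a zero product of bounded length. Wu and He (2020) proved that optimal switching is NP-hard for a pair of stochastic or binary matrices. These results allow nonsymmetric matrices. We know of no earlier hardness result that gives a tight dependence on the tolerance for two semidefinite matrices.

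**Projections and Greedy Approximation:** Rates of order $n^{-1/2}$ for cyclic projections, for suitable initial vectors, are due to Borodin and Kopecká (2020) for two subspaces and to Reich and Zalas (2023) in general. Theorem 2.2 is an estimate of the same kind. Lemma 2.1 is the Cauchy–Schwarz step behind the quantum union bound (Gao, 2015; O'Donnell and Venkateswaran, 2022). Tsipory et al. (2025) compare greedy and optimal orderings of projections onto lines.

The closest precedent for Theorem 4.1 is the recursive greedy algorithm of Livshits (2006). It attains the optimal exponent on the convex hull of a dictionary, and we take from it the idea of returning to earlier atoms. Our setting has solvers of any rank with prescribed step lengths. The recurrence used to build the list follows DeVore and Temlyakov (1996).

**Reduction Techniques:** Lemma 3.5 combines creation operators on Fock space (Voiculescu et al., 1992), weak couplings in the spirit of perturbation gadgets (Kempe et al., 2006), and Kronecker lifting (Blondel and Nesterov, 2005). Theorem 4.2 adapts the reduction of Lund and Yannakakis (1994), much as Foster et al. (2015) did for sparse regression.

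## 6 Discussion

For two semidefinite solvers, a good schedule can be faster than HINTS by almost the full factor $\epsilon^{-2}$. Unless P = NP, no efficient router can guarantee any fixed power of that gain. A time-to-solution theorem that improves the exponent must therefore use more than contraction and symmetry. Commutativity is one sufficient condition, and assumptions on the distribution of forcings may provide others.

Two questions remain open. We do not know whether the logarithms in Theorem 4.1 are necessary. We also do not know the best efficient overhead when both $K$ and $\epsilon$ are fixed.

## A Proofs for Section 2

### A.1 Proof of Lemma 2.1

If $0\preceq B\preceq I$, then $B\preceq2B-B^2$. Hence, for every $x$,
$$\langle x,Bx\rangle\le\|x\|^2-\|x-Bx\|^2.\tag{1}$$
Let $e_t$ be the error after $t$ steps of $O$. Since $e-E_Oe=\sum_tB_{O_t}e_{t-1}$,
$$|\langle y,e-E_Oe\rangle|\overset{(a)}\le\Big(\sum_t\langle y,B_{O_t}y\rangle\Big)^{1/2}\Big(\sum_t\langle e_{t-1},B_{O_t}e_{t-1}\rangle\Big)^{1/2}\overset{(b)}\le\sqrt{T\max_j\langle y,B_jy\rangle}\;\|e\|.$$
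Here (a) is Cauchy–Schwarz, and (b) follows from (1) by telescoping. ∎

### A.2 Proof of Theorem 2.2

Put $Z=E_0^{\tau-1}$, $W=E_1Z$ and $M=Z^{1/2}E_1Z^{1/2}$, so that $0\preceq M\preceq I$. For a unit vector $z$, let
$$y=(W^\top)^nz=Z^{1/2}y',\qquad y'=M^{n-1}Z^{1/2}E_1z .$$
Since $Z$ is a power of $E_0$, we have $Z^{1/2}B_0Z^{1/2}\preceq B_0\preceq I-Z$. Also $Z^{1/2}B_1Z^{1/2}=Z-M$. Therefore
$$\langle y,(B_0+B_1)y\rangle\le\langle y',(I-M)y'\rangle\le\max_{0\le\lambda\le1}(1-\lambda)\lambda^{2n-2}\le1/n .$$
Lemma 2.1 gives $|\langle z,W^n(e-E_Oe)\rangle|\le\sqrt{T/n}\,\|e\|$. Take the supremum over $z$ and use $\|W^nE_Oe\|\le\|E_Oe\|$. On a feasible instance, $n=T\lceil2\epsilon^{-2}\rceil$ gives relative error at most $\epsilon/4+\epsilon/\sqrt2<\epsilon$. ∎

## B Proofs for Section 3

### B.1 Proof of Proposition 3.1

We have $E_0^2e=(\epsilon/4,0)$. The greedy rule starts with $E_1$, because $\|E_1e\|=2\epsilon<\sqrt\epsilon/2$. The second coordinate is then $2\epsilon\sqrt{1-4\epsilon^2}$.

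All entries are nonnegative, so each later step multiplies this coordinate by at least $1-4\epsilon^2$. After $t$ steps it exceeds $2\epsilon(1-4\epsilon^2t)$, which is at least $\epsilon$ for $t\le1/(8\epsilon^2)$. ∎

### B.2 Proof of Lemma 3.4

Since $\mu\le\gamma\le1/2$, the block diagonal part of $A_b$ is at least $\gamma I$. The remaining part has norm at most $\sigma\Gamma\le\gamma$, so $A_b\succeq0$. The quadratic form of $I-A_b$ at $(x,y)$ is at least
$$\gamma\|x\|^2-2\sigma\Gamma\|x\||y|+\mu y^2,$$
which is a perfect square. Thus $A_b\preceq I$.

Let $(x_t',y_t)=A_{b_t}\cdots A_{b_1}(x_0,0)$ and $Y_t=\max_{s\le t}|y_s|$. From $x_t'=F_{b_t}x'_{t-1}+\sigma y_{t-1}g$ and $\|F_b\|\le1-\gamma$, we get
$$\|x_t'-x_t\|\le\sigma\Gamma Y_t/\gamma\le Y_t.\tag{2}$$
The last coordinate is
$$y_t=\sigma\sum_{s<t}(1-\mu)^{t-1-s}\langle g,x_s\rangle+\sigma\sum_{s<t}(1-\mu)^{t-1-s}\langle g,x_s'-x_s\rangle .$$
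Let $t\le1/(4\mu)$. The first term lies in $[\frac34\sigma J_t,\sigma J_t]$. By the first inequality in (2), the second has absolute value at most $t\mu Y_t\le Y_t/4$.

These bounds also hold at earlier times, and $J_t$ is nondecreasing. Hence $Y_t\le\sigma J_t+Y_t/4$, which yields
$$Y_t\le\tfrac43\sigma J_t,\qquad y_t\ge\tfrac34\sigma J_t-\tfrac13\sigma J_t\ge\tfrac13\sigma J_t,\qquad Y_t\le4y_t .$$
By (2), $\|(x_t',y_t)\|\le\|x_t\|+2Y_t$, which gives the upper bound. The lower bound follows from $\sigma J_t\le3y_t$ and $\|x_t\|\le\|x_t'\|+4y_t$. ∎

### B.3 Proof of Lemma 3.5

All implied constants are absolute. Write $m=2^k$, identify the variables with the words in $\{0,1\}^k$, and set
$$\kappa=m^{-16}=2\gamma,\qquad\rho=1-\kappa,\qquad\theta=\kappa/4 .$$

**The address register.** Let $\mathcal V$ have an orthonormal basis $\chi_u$ indexed by the binary words $u$ of length at most $k$. For $b\in\{0,1\}$, define $R_b\chi_u=\chi_{ub}$ if $|u|<k$, and $R_b\chi_u=0$ if $|u|=k$. Then $\|R_b\|\le1$, so
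$$D_b=\tfrac12I+\tfrac18(R_b+R_b^\top)$$
has spectrum in $[\frac14,\frac34]$.

Let $\Pi:\mathcal V\to\mathbb R^m$ retain the coordinates with $|u|=k$, and let $\mathbf 1_u$ be the coordinate vectors of $\mathbb R^m$. Each factor $D_b$ lengthens a word by at most one letter. Since $8^k=m^3$, a word $u=u_1\cdots u_j$ satisfies
$$m^3\,\Pi D_{u_j}\cdots D_{u_1}\chi_\varnothing=\begin{cases}0,&j<k,\\ \mathbf 1_u,&j=k.\end{cases}\tag{3}$$

**The dynamics.** A state is $w=(a,\xi,\nu,\phi)$, with $a\in\mathbb R$, $\xi\in\mathcal V$ and $\nu\in\mathbb R^m$. The vector $\phi$ has one coordinate $\phi_C$ for every three-element set $C$ of variables. The total dimension is at most $m^3$. Define $G_bw=(a',\xi',\nu',\phi')$ by
$$\begin{aligned}
a'&=\rho a+\theta b\langle\chi_\varnothing,\xi\rangle,&\qquad \xi'&=D_b\xi+\theta b\,(a\chi_\varnothing+\Pi^\top\nu),\\
\nu'&=\rho\nu+\theta b\,\Pi\xi,&\phi'&=\rho\phi .
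\end{aligned}$$
The matrix $G_b$ is symmetric with nonnegative entries. Its block diagonal part has spectrum in $[\frac14,\rho]$, and the rest has norm at most $2\theta=\gamma$. So its spectrum lies in $[\frac18,1-\gamma]$.

The initial state $w_0$ has $a=1$, $\xi=0$ and $\nu=0$. It has $\phi_C=m^{-2}$ if $C$ is a clause, and $\phi_C=0$ otherwise. Thus $1\le\|w_0\|^2\le2$. Let $w_t=G_{b_t}w_{t-1}$.

**The cost.** With $\hat\nu=m^3\theta^{-2}\nu$, define
$$P(w)=\sum_u\hat\nu_u^2(\hat\nu_u-a)^2+m^4\sum_C\phi_C^2\Big(\sum_{u\in C}\hat\nu_u-a\Big)^2,$$
where $C$ ranges over all three-element sets. This is a nonnegative homogeneous quartic that does not depend on the formula. Expanding it gives $\kappa P(w)=\langle g,w^{\otimes4}\rangle$ for a rational vector $g$ of norm at most $m^c$, with $c$ absolute.

Set $F_b=G_b^{\otimes4}$ and $x_0=w_0^{\otimes4}$. The spectrum of $F_b$ lies in $[8^{-4},1-\gamma]\subseteq[\gamma,1-\gamma]$, and $1\le\|x_0\|\le4$. Along any word,
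$$x_t=w_t^{\otimes4},\qquad\langle g,x_t\rangle=\kappa P(w_t)\ge0 .$$

**Unsatisfiable formulas.** Fix a word and a time $t$. All coordinates stay nonnegative, so $a\ge\rho^t$. For every clause $C$ we have $m^4\phi_C^2=\rho^{2t}$. There are two cases.

- Some $\hat\nu_u/a$ is at distance at least $1/6$ from $\{0,1\}$. Then the first sum in $P$ is at least $(5/36)^2a^4\ge\rho^{4t}/64$.
- Otherwise, round $\hat\nu/a$ to a $0/1$ assignment. Some clause $C$ is violated, so $|\sum_{u\in C}\hat\nu_u-a|\ge a/2$. Then the second sum is at least $\rho^{4t}/4$.

Thus $P(w_t)\ge\rho^{4t}/64$ for all $t$. For $t\le1/\kappa$ we have $\rho^{4t}\ge2^{-8}$, and so $\|x_t\|\ge a^4\ge2^{-8}$. For $t\ge1/\kappa$, the first $1/\kappa$ terms of $J_t$ give $J_t\ge2^{-14}$.

**Satisfiable formulas.** Let $z\in\{0,1\}^m$ be a satisfying assignment. For each variable $u$ with $z_u=1$, write the block $1\,u\,1\,0^m$. Concatenate these blocks and continue with zeros forever. All blocks end by time $L=2m^2$.

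In the coordinates $(a,\tilde\xi,\tilde\nu)=(a,\xi/\theta,\nu/\theta^2)$, the update differs from the triangular update
$$a'=a,\qquad\tilde\xi'=D_b\tilde\xi+ba\chi_\varnothing,\qquad\tilde\nu'=\tilde\nu+b\,\Pi\tilde\xi\tag{4}$$
by a matrix of norm at most $\kappa+2\theta^2\le2\kappa$.

The block diagonal and strictly lower parts of (4) each have norm at most 1. Any product containing three strictly lower factors vanishes. A product of $j$ updates of type (4) therefore has norm at most $1+j+\binom j2\le(j+1)^2$.

Now expand a product of $t\le L$ true updates in powers of the perturbation. It differs from the corresponding triangular product by at most
$$\sum_{i\ge1}\binom Li(2\kappa)^i(L+1)^{2(i+1)}=O(\kappa L^5)=O(m^{-6}).\tag{5}$$

Under (4), $a$ remains 1 and
$$m^3\tilde\nu_t=\sum_{\substack{s<s'\le t\\ b_s=b_{s'}=1}}m^3\,\Pi D_{b_{s'-1}}\cdots D_{b_{s+1}}\chi_\varnothing .$$
By (3), the first and last 1 of the block for $u$ contribute $\mathbf 1_u$. Every other pair within that block contributes zero. A pair in different blocks is separated by at least $m$ letters, so all such pairs together contribute a vector of norm at most $L^2m^3(3/4)^m$.

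Combining this with (5), the true dynamics has $a=1+O(m^{-6})$ for $t\le L$. At each such time $\hat\nu$ is within $O(m^{-3})$ of a $0/1$ vector, and at time $L$ that vector is $z$. Since $P$ has $O(m^3)$ terms,
$$P(w_t)=O(m^3)\quad(t\le L),\qquad P(w_L)=O(m^3\cdot m^{-6})=O(m^{-3}).$$
After time $L$, only $G_0$ is applied. It multiplies $a$, $\nu$ and $\phi$ by $\rho$, and $P$ does not involve $\xi$. Hence $P(w_t)=\rho^{4(t-L)}P(w_L)$ for $t\ge L$, and
$$\sup_tJ_t\le\kappa L\cdot O(m^3)+\frac{\kappa}{1-\rho^4}\,P(w_L)=O(m^{-3}).\qquad∎$$

### B.4 Proof of Theorem 3.2

**Parameters.** Take $F_0,F_1,g,x_0$ from Lemma 3.5, and fix an integer $q\ge(2c+36)/\delta$. Set
$$\epsilon=m^{-q},\qquad T=m^{17},\qquad\sigma=m\epsilon,\qquad\Gamma=m^c .$$
Then $\sigma\Gamma\le\gamma$, so Lemma 3.4 applies. For $m\ge8$, its range of validity is
$$\frac1{4\mu}=\frac{\epsilon^{-2}}{8m^{2c+18}}\ge T\epsilon^{-2+\delta}\ge T .$$

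If the formula is satisfiable, let $S$ consist of the first $T$ letters of the word in Lemma 3.5. Then $\|x_T\|\le4(1-\gamma)^T\le4\exp(-m/2)$. For large $m$,
$$\|A_S(x_0,0)\|\le4\exp(-m/2)+O(\sigma m^{-3})\le\epsilon/10.\tag{6}$$
If it is unsatisfiable and $m$ is large, every $S$ of length at most $T\epsilon^{-2+\delta}$ has
$$\|A_S(x_0,0)\|\ge2^{-14}\sigma/5\ge6\epsilon.\tag{7}$$

**Embedding in the Poisson problem.** Let $d\le m^{12}+1$ be the dimension of $A_b$, and let $\zeta=\epsilon^3/(100T)$. Choose $N$ to be a fixed power of $m$ with $N\ge4d/\zeta$.

Compute an orthogonal $Q$ and a diagonal $\Lambda$ with entries in $[0,1]$ such that $\|A_0-Q\Lambda Q^\top\|\le\zeta/2$. Only inverse-polynomial accuracy is needed, so a standard symmetric eigenvalue algorithm does this in polynomial time.

The Jacobi matrix $E_0$ has the discrete sine vectors as eigenvectors, with eigenvalues
$$\cos^2\frac{\pi i}{2(N+1)}\in(0,1),\qquad i=1,\dots,N .$$
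The function $\cos^2$ is 1-Lipschitz. So every point of $[0,1]$ has at least $d$ of these eigenvalues within distance $2d/N\le\zeta/2$. Assign distinct such eigenvalues to the entries of $\Lambda$, and let the columns of $V$ be the corresponding unit eigenvectors. Then $U=VQ^\top$ is an isometry with $\|E_0U-UA_0\|\le\zeta$.

Let $E_1$ be a rational symmetric matrix within $\zeta/2$, in operator norm, of
$$(1-2\zeta)UA_1U^\top+\zeta I .$$
Its spectrum lies in $(0,1)$, and $\|E_1U-UA_1\|\le2\zeta$. Let $e$ be a rational vector within $\zeta$ of $U(x_0,0)$. Finally, put
$$C_1=(I-E_1)\mathcal L^{-1},\qquad f=\mathcal Le .$$
The initial error is $e$, and only $f$ depends on the formula.

All four matrices $E_b,A_b$ are nonexpansive, and $\|x_0\|\le4$. Telescoping therefore gives, for $|S|\le T\epsilon^{-2}$,
$$\|E_Se-UA_S(x_0,0)\|\le\zeta+8\zeta|S|\le0.09\,\epsilon .$$
Since $0.9\le\|e\|\le5$, inequality (6) gives relative error at most $\epsilon/4$. Inequality (7) gives relative error greater than $\epsilon$. ∎

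### B.5 Proof of Corollary 3.3

We may assume $\delta<1$. Pad a given formula with unused variables so that $m$ is a large power of two, and apply Theorem 3.2 with $\delta/2$. For large $m$, the assumed overhead is at most $\epsilon^{-2+\delta/2}$.

Run the router, stopping it at its polynomial time bound, and evaluate its schedule in exact arithmetic. The formula is satisfiable exactly when the router returns a schedule of at most $T\epsilon^{-2+\delta/2}$ steps with relative error at most $\epsilon$. This decides an NP-complete problem.

The ensemble, $T$ and $\epsilon$ depend only on $m$. In the second statement, one circuit therefore serves all formulas on $m$ variables, which gives NP ⊆ P/poly. ∎

## C Proofs for Section 4

### C.1 Proof of Theorem 4.1

Normalize $\|e\|=1$, and let $O$ witness feasibility. Let $\ell$ be the largest integer with $2^{-\ell}\ge\epsilon^2/4$. Set $m_k=8T\,2^k$ for $1\le k\le\ell$.

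**Building the list.** Starting from $H_0=0$, define
$$y_i=(I+H_i)^{-1}e,\qquad Q_i=\langle e,y_i\rangle=\|y_i\|^2+\langle y_i,H_iy_i\rangle .$$
Choose $j_{i+1}$ to maximize $\langle y_i,B_jy_i\rangle$, call the maximum $\eta_i$, and set $H_{i+1}=H_i+B_{j_{i+1}}$. No solver is applied to the error in this phase.

With $A=I+H_i$ and $B=B_{j_{i+1}}$, the Woodbury identity gives
$$Q_i-Q_{i+1}=\big\langle B^{1/2}y_i,\,(I+B^{1/2}A^{-1}B^{1/2})^{-1}B^{1/2}y_i\big\rangle\ge\eta_i/2 .$$
If $Q_i\ge\epsilon^2/4$, then Lemma 2.1 gives
$$Q_i=\langle y_i,E_Oe\rangle+\langle y_i,e-E_Oe\rangle\le\tfrac\epsilon4\sqrt{Q_i}+\sqrt{T\eta_i}\le\tfrac12Q_i+\sqrt{T\eta_i}.$$
In that case $Q_{i+1}\le Q_i-Q_i^2/(8T)$, so $1/Q_{i+1}\ge1/Q_i+1/(8T)$. It follows that $Q_i\le\max\{\epsilon^2/4,\,8T/i\}$.

Writing $r_k=y_{m_k}$, we obtain for $1\le k\le\ell$
$$e-r_k=H_{m_k}r_k,\qquad\|r_k\|^2+\langle r_k,H_{m_k}r_k\rangle\le2^{-k}.\tag{8}$$

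**The potential.** For $W\succeq0$, let
$$\mathcal N_W(z)=\sup_y\{2\langle y,z\rangle-\langle y,Wy\rangle\}.$$
This equals $\langle z,W^+z\rangle$ on the range of $W$, where $W^+$ is the pseudoinverse, and is infinite elsewhere. It is nonincreasing in $W$. For $n>0$ it satisfies
$$\mathcal N_{W+W'}(z+z')\le\mathcal N_W(z)+\mathcal N_{W'}(z'),\qquad\mathcal N_{W/n}(Wy)=n\langle y,Wy\rangle.\tag{9}$$
Set
$$W_k=\sum_{i=1}^kH_{m_i}/m_i,\qquad\Phi_k(x)=\mathcal N_{W_k}(x-r_k)+m_k\|x\|^2 .$$

The router runs stages $k=1,\dots,\ell$. In stage $k$, while the current error $x$ has $\|x\|^2>2^{1-k}$, it applies the solver among $j_1,\dots,j_{m_k}$ that minimizes $\Phi_k(E_jx)$. After stage $\ell$ we have $\|x\|^2\le2^{1-\ell}<\epsilon^2$.

**Progress within a stage.** Suppose $\Phi_k(x)$ is finite, and let $z=x-r_k$. Choose $i\in\{1,\dots,k\}$ uniformly, and then choose $B$ uniformly among the first $m_i$ entries of the list. Then $\mathbb E B=W_k/k$.

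Every possible $B$ satisfies $B/m_k\preceq W_k$. By (9) and (1),
$$\mathcal N_{W_k}(Bx)\le m_k\langle x,Bx\rangle\le m_k\big(\|x\|^2-\|x-Bx\|^2\big).$$
Consequently,
$$\mathbb E\,\Phi_k(x-Bx)\overset{(a)}\le\Phi_k(x)-\frac2k\langle z,x\rangle\overset{(b)}\le\Phi_k(x)-\frac{\|x\|^2-\|r_k\|^2}k\overset{(c)}\le\Phi_k(x)-\frac{2^{-k}}k .$$
Here (a) expands $\mathcal N_{W_k}(z-Bx)$ and uses the preceding bound. Step (b) uses $2\langle z,x\rangle=\|z\|^2+\|x\|^2-\|r_k\|^2$. Step (c) uses (8) and $\|x\|^2>2^{1-k}$. The router's choice does at least as well as this average.

**Changing stages.** Put $r_0=e$, $W_0=0$ and $\Phi_0(e)=0$, and write $H=H_{m_k}/m_k$. By (8), (9) and monotonicity,
$$\mathcal N_H(e-r_k)\le m_k2^{-k}=8T,\qquad\mathcal N_H(e-r_{k-1})\le m_k2^{1-k}=16T .$$
Thus $\mathcal N_H(r_{k-1}-r_k)\le2(8T+16T)=48T$. At the start of stage $k$ we have $\|x\|^2\le2^{2-k}$, so $m_k\|x\|^2\le32T$. The first property in (9) now gives
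$$\Phi_k(x)\le\Phi_{k-1}(x)+80T .$$

By induction, stage $k$ starts with $\Phi_k\le80Tk$. Since $\Phi_k\ge0$, the stage takes at most $80Tk^22^k$ steps. The total is at most
$$160\,T\ell^22^\ell\le640\,T\ell^2\epsilon^{-2},\qquad\text{where }\ell\le2\log_2(2/\epsilon).$$
All decisions use rational linear algebra on numbers of polynomial length, so the router is efficient. ∎

### C.2 Proof of Theorem 4.2

We use the hardness of Label Cover (Arora et al., 1998; Raz, 1998), in the regular form of Feige (1998). Duplicating vertices makes the two sides equal in size. The input is a regular bipartite multigraph with $n$ vertices on each side. Each edge $a=(u,v)$ carries maps $\pi_{a,u},\pi_{a,v}:\Sigma\to\Sigma$, and a labeling satisfies the edge if the images of its two labels agree. For every $s>0$ there is a finite alphabet $\Sigma$ for which it is NP-hard to distinguish two cases: some labeling satisfies every edge, or none satisfies more than an $s$ fraction.

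Choose $M$, and then $s$, so that
$$\frac1{1+2\beta}-\frac{2\beta}M-M^2s>\epsilon^2 .$$
Give each edge its own copy of a space with orthonormal basis $z,\{z_\alpha\}_{\alpha\in\Sigma}$. The initial error is $z$ in every copy, and $T=2n$.

There is one solver for each vertex $w$ and label $\lambda$. On the copy of each edge $a$ at $w$, it projects onto the orthogonal complement of $z\pm z_{\pi_{a,w}(\lambda)}$. The sign is $+$ for left vertices and $-$ for right vertices. On all other copies it is the identity.

If a labeling satisfies every edge, apply its $2n$ solvers. Each copy is projected off two orthogonal vectors $z+z_\alpha$ and $z-z_\alpha$. Their span contains $z$, so the final error is zero.

In the other case, fix a schedule of at most $\beta T$ steps, and let $n_w$ count its steps at vertex $w$. For a uniformly random edge, $\mathbb E[n_u+n_v]\le2\beta$. Call an edge *matched* if the schedule uses labels at its two ends whose images agree.

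Give each vertex a uniformly random label among those used there, or an arbitrary label if none is used. This satisfies each matched edge with $n_u+n_v\le M$ with probability at least $M^{-2}$. By Markov's inequality, the fraction of matched edges is at most $2\beta/M+M^2s$.

On an unmatched edge, the directions removed have the form $z+\varsigma_\alpha z_\alpha$, with a single sign $\varsigma_\alpha$ for each of at most $n_u+n_v$ symbols $\alpha$. The vector $y=z-\sum_\alpha\varsigma_\alpha z_\alpha$ is orthogonal to all of them. Its inner product with the error therefore remains 1, and the squared error in this copy is at least $1/(1+n_u+n_v)$.

By Jensen's inequality, the squared relative error is at least
$$\frac1{1+2\beta}-\frac{2\beta}M-M^2s>\epsilon^2.\qquad∎$$

## D Limitations

The lower bounds for general routers are worst-case statements and depend on complexity assumptions. They do not conflict with the gains that Rayan et al. measure on random forcings. The correction in Theorem 3.2 is constructed adversarially and is not the output of training. The polynomials in that reduction have large degree, which grows as $\delta$ decreases.

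The upper bounds require semidefinite solvers, so they do not cover forward Gauss–Seidel or nonlinear networks. They allow four times the error of the benchmark schedule, and they count solver steps rather than wall-clock time. The router of Theorem 4.1 uses the true error and solves auxiliary linear systems. It establishes the optimal exponent but is not a practical method.
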